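# Tight Bounds on Derivative Passes for Influence-Maximizing Explanations of Black-Box Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The GVEX framework of Chen et al. explains a graph neural network (GNN) by selecting at most $u$ nodes that influence many others. A node influences $v$ if it carries a $\theta$ fraction of the $\ell_1$ mass in the Jacobian rows of $v$. GVEX computes the whole Jacobian, at a stated cost of $O(n^3)$ on $n$ nodes. We determine how much of this work is avoidable for a black-box GNN with a constant number of input and output channels, accessed through forward and backward derivative passes.

**(1)** Let the output be scored at threshold $(1-\varepsilon)\theta$, and require, in expectation, an $\alpha$ fraction of the best score at threshold $\theta$. For $\alpha,\theta\le\frac12$, $\varepsilon\le\frac14$, $u\le\sqrt n$ and $1/(\alpha\varepsilon\theta)\le n^{1/400}$, the optimal number of passes is
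$$\Theta\Big(\Big(\frac{\alpha}{\varepsilon\theta}+\frac1{\varepsilon^2}\Big)\log n\Big).$$

**(2)** Non-adaptive forward passes attain this bound. The lower bound allows adaptive passes in both directions and exact real arithmetic.

**(3)** For constant $\theta\le\frac12$, $u=1$ and $\alpha=\frac12$, an exact threshold needs $\Theta(n)$ passes, and an algorithm using only backward passes needs $\Omega(n/\log n)$.

The lower bounds also hold under the consistency and counterfactual conditions of GVEX. Our algorithm enforces only the size constraint.

## 1 Introduction

Chen et al. [1] explain a GNN classifier by an *explanation view*: a few subgraphs, together with patterns that summarize them. Their framework, GVEX, chooses the nodes of the subgraphs to maximize a score built from thresholded feature influence. Its main algorithm is stated with ratio $\frac12$, and begins by computing the Jacobian of the node embeddings in $O(n^3)$ time. The score depends on very little of that matrix.

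**Example 1.1.** One configuration in [1] has $\theta=0.08$, so no node has more than 12 influencers. The synthetic graphs in [1] have about 400,000 nodes. At that size and threshold, the Jacobian has about $1.6\times10^{11}$ blocks, of which at most about five million pass the threshold. An explainer does not know where these blocks are, nor the row sums against which they are measured.

Automatic differentiation multiplies the Jacobian, or its transpose, by a vector at roughly the cost of one inference [2]. We call such a product a *pass*, and ask: *how many passes does a good explanation require?*

**Table 1.** Passes needed in the black-box model. The first two lower bounds assume $u\le\sqrt n$ and $1/(\alpha\varepsilon\theta)\le n^{1/400}$. The last two assume $u=1$, $\alpha=\frac12$ and $\theta\ge n^{-1/2}$.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Threshold slack $\varepsilon$ | $O((\frac{\alpha}{\varepsilon\theta}+\frac1{\varepsilon^2})\log n)$ | matching |
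| Slack $\varepsilon$, nonnegative Jacobian, $\alpha\ge\theta$ | $O(\frac{\alpha}{\varepsilon\theta}\log n)$ | matching |
| Exact threshold | $O(n)$ | $\Omega(n)$ |
| Slack $\varepsilon$, backward passes only | $O(n)$ | $\Omega(n/\log n)$ |

**Contributions.**

**(1)** Our main result is the lower bound in the first two rows (§3). It rests on two lemmas. A *lifting lemma* turns hardness for a fixed linear sketch of one row into hardness for adaptive, two-sided products with a whole matrix. A *self-similar row* then hides whether an entry crosses the threshold, leaking only $O(\varepsilon\theta)$ nats per real measurement.

**(2)** We attain the bound by combining standard sketches with node sampling (§4). For the influence part of the score and constant $\varepsilon,\theta$, a variant runs in near-linear time whenever a pass takes linear time.

**(3)** We show that this exponential saving needs both threshold slack and forward passes (§5). With the exact threshold of [1], reading the full Jacobian is optimal up to a constant factor in the number of passes.

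**Related Work.**

*Explanation of GNNs.* The influence score is due to Xu et al. [3], and the thresholded, diversified objective of [1] builds on Grain [4]. The hardness analysis in [1] concerns combinatorial search. So do the completeness results of Sandrock, Gärtner and Malhotra [5] for factual and counterfactual explanations. Our lower bounds are unconditional and apply even when one node is to be chosen.

*Matrix–vector queries.* Sun et al. [6] give an $O(\varepsilon^{-2}\log n)$ upper bound for Euclidean row norms. They also separate left from right products, and our Theorem 5.2 is a separation of the same kind; see also [7]. Tight or nearly tight bounds are known for approximating a matrix on a *given* sparsity pattern [8, 9]. Liaw et al. [10] use derivative sketches for context attribution and prove a lower bound for estimating a diagonal. In our problem the positions are unknown, the scale is an $\ell_1$ norm, and no entry has to be reported. We know of no earlier tight bound for it, or for listing the $\ell_1$-heavy entries of all rows with adaptive two-sided products (Corollary 4.2).

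*Sparse recovery.* Our algorithm uses the sketches of Indyk [11] and of Cormode and Muthukrishnan [12, 13]. Geometrically scaled signals appear in the non-adaptive lower bounds of Do Ba et al. [14] and Price and Woodruff [15]. We borrow that idea. In place of their communication arguments we use an entropy scaling argument of the kind familiar from self-similar measures. For a single vector, adaptivity reduces the $\log n$ factor in sparse recovery to $\log\log n$ [16], and the adaptive $\ell_1$ lower bound of [17] does not grow with $n$. Theorem 3.1 shows that adaptivity gives no such gain here. Gaussian likelihood computations for adaptive products were used by Simchowitz, El Alaoui and Recht [18].

## 2 Preliminaries

### 2.1 GNNs and Derivative Passes

A GNN $\mathcal M$ on a graph $G=(V,E)$ with $n$ nodes maps features in $\mathbb R^{n\times d_0}$ to embeddings in $\mathbb R^{n\times d_1}$, and then to a class label. We treat $d_0$ and $d_1$ as constants. Let $J$ be the Jacobian of the embeddings at the given features. Chen et al. write an expected Jacobian, which for a trained deterministic network is $J$ itself.

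A **forward pass** returns $Jx$ for a chosen $x$. A **backward pass** returns $J^\top y$ for a chosen $y$. An algorithm is given $G$, the features, the embeddings and the label. It learns about the weights only through passes. It may be randomized and adaptive, and may perform arbitrary measurable computation on real numbers. Its cost is its worst-case number of passes.

### 2.2 Explanation Subgraphs

Suppose $\mathcal M(G)=l$. A set $S\subseteq V$ is *consistent* if $\mathcal M(G[S])=l$, and *counterfactual* if $\mathcal M(G-S)\ne l$. A set with both properties induces an explanation subgraph in the sense of [1]. The patterns of a view are computed from these subgraphs without consulting $\mathcal M$, so they cost no passes.

## 3 The Cost of View-based Explanation

### 3.1 Quality Measures

Let $I_1(v,w)$ be the sum of the absolute values in the block of $J$ for output node $v$ and input node $w$. Put $R_v=\sum_w I_1(v,w)$. We say that $w$ **$t$-influences** $v$ if $I_1(v,w)\ge tR_v>0$.

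Let $\mathrm{Inf}_t(S)$ be the set of nodes that are $t$-influenced by a node of $S$. Let $\mathrm{Ball}(v)$ contain the nodes whose embeddings are within Euclidean distance $r$ of that of $v$. For $\gamma\in[0,1]$, the score of [1] is
$$f_t(S)=\frac1n\Big(|\mathrm{Inf}_t(S)|+\gamma\,\Big|\bigcup_{v\in \mathrm{Inf}_t(S)}\mathrm{Ball}(v)\Big|\Big).$$

### 3.2 Explanation Selection Problem

Throughout, $0<\alpha,\theta\le\frac12$, $0\le\varepsilon\le\frac14$ and $u\ge1$. The parameters $\gamma$ and $r$ are arbitrary unless stated otherwise.

**Problem 1.** An **$(\alpha,\varepsilon)$-explainer** must return, for every $G$ and $\mathcal M$, a set $S$ with $|S|\le u$ and
$$\mathbb E f_{(1-\varepsilon)\theta}(S)\ge\alpha\,\mathrm{OPT},\qquad \mathrm{OPT}=\max_{|T|\le u}f_\theta(T).$$

With $\varepsilon=0$, this is the cardinality-constrained problem to which the approximation analysis of [1] reduces. A lower limit on $|S|$ can be met by padding, since $f_t$ is monotone.

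### 3.3 Hardness and Properties

**Theorem 3.1.** *Let $n$ be sufficiently large, $u\le\sqrt n$, $\varepsilon>0$ and $1/(\alpha\varepsilon\theta)\le n^{1/400}$. Every $(\alpha,\varepsilon)$-explainer makes*
$$\Omega\Big(\Big(\frac{\alpha}{\varepsilon\theta}+\frac1{\varepsilon^2}\Big)\log n\Big)$$
*passes. The bound $\Omega(\frac{\alpha}{\varepsilon\theta}\log n)$ holds even if $J$ is promised to be nonnegative. The implied constants are absolute.*

All our lower bounds use the following networks. On them the consistency and counterfactual conditions hold automatically.

**Lemma 3.2.** *Let $u<n/2$. For every $W\in\mathbb R^{n\times n}$ there is a one-layer message-passing classifier, with $d_0=1$ and $d_1=2$, such that:*

1. *$J$ is $W$ padded with zero rows, and $f_t(S)=(1+\gamma)|\mathrm{Inf}_t(S)|/n$;*
2. *the graph, features, embeddings and label do not depend on $W$;*
3. *every $S$ with $1\le|S|\le u$ is consistent and counterfactual.*

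**Proof.** Take the complete graph on $[n]$, with a separate type for each node and all features $x_v=0$. Message weights depend on the types of the endpoints. The embedding of $v$ is
$$\Big(\sum_w W_{vw}x_w+(r+1)v,\ 1\Big),$$
so every ball is a singleton. Sum pooling of the second channel counts the nodes. The classifier returns $l$ exactly when this count equals $n$ or is at most $u$. ∎

This layer is affine. Hence one pass simulates evaluating or differentiating it on any node-induced subgraph with any features. Theorems 3.1 and 5.1 therefore hold even if these operations are allowed at unit cost.

**Hidden rows.** A *row family* in dimension $m$ consists of a number $\sigma>0$ and distributions $\nu_0,\nu_1,\dots,\nu_m$ on $\{b\in\mathbb R^m:\|b\|_2\le m^3\sigma\}$. Let $\mu_j$ be the law of $z=b+\sigma g$, where $b\sim\nu_j$ and $g$ is an independent standard Gaussian vector.

The family is **$(q,\beta)$-hidden** if, for every orthogonal projection $P$ of rank $q$ and all measurable sets $A_1,\dots,A_m$,
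$$\frac1m\sum_{j=1}^m\mu_j(Pz\in A_j)\ \le\ \beta+m^2\cdot\frac1m\sum_{j=1}^m\mu_0(Pz\in A_j).\tag{1}$$

A *planted matrix* has $N$ rows and $m$ columns. We draw $(i^*,j^*)$ uniformly, draw row $i^*$ from $\mu_{j^*}$, and draw the other rows independently from $\mu_0$.

**Lemma 3.3 (Lifting).** *Let $m$ be sufficiently large, $q\le m$ and $N\ge m^{16}$. Let $Z$ be a planted matrix from a $(q,\beta)$-hidden family. If an algorithm makes at most $q$ adaptive products with $Z$ or $Z^\top$ and returns $S\subseteq[m]$, then*
$$\Pr[j^*\in S]\le\beta+\frac{2+\mathbb E|S|}{\sqrt m}.$$

**Proof sketch.** Products with $Z^\top$ put little weight on a typical row, so the Gaussian noise masks a change to that row. Products with $Z$ apply one common sketch to all rows. The rows are so numerous that, simultaneously for all sketches, many unplanted rows imitate the planted one. The full proof is in §A.2.

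Call $z$ *quiet* if $|z_a|<(1-\varepsilon)\theta\|z\|_1$ for all $a$. Call it *$j$-loud* if this holds for all $a\ne j$ and $|z_j|\ge\theta\|z\|_1$. A family is **separated** if $\mu_0(\text{quiet})$ and every $\mu_j(j\text{-loud})$ are at least $1-e^{-\sqrt m}$.

**Lemma 3.4 (Hiding an entry).** *Let $m$ be sufficiently large and $1/(\varepsilon\theta)\le m^{1/8}$. There is a separated family that is $(q,\beta)$-hidden for every $q\le m$, with*
$$\beta=\frac{32\,\varepsilon\theta\,q}{\ln m}+2m^{-1/4}.$$
*It remains separated if quiet and loud rows are also required to be nonnegative.*

**Proof sketch.** Start with one entry just below the threshold. Scatter further masses, of geometrically decreasing size, over random columns. The row becomes loud if the first mass lands on the large entry. Removing that mass leaves a scaled copy of the same random vector, and scaling changes differential entropy by a known amount. The full proof is in §A.3.

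**Lemma 3.5 (Hiding a row sum).** *Let $m$ be sufficiently large and $1/(\varepsilon\theta)\le m^{1/8}$. There is a separated family that is $(q,2m^{-1/4})$-hidden for every $q\le(\ln m)/(400\varepsilon^2)$.*

Here the large entry stays fixed and the noise around it shrinks slightly (§A.4). Theorem 3.1 follows by placing $u$ independent planted matrices in one network (§A.5).

## 4 Generating Explanations with Few Passes

**Theorem 4.1.** *For $\varepsilon>0$ and every $u$, there is an $(\alpha,\varepsilon)$-explainer that makes $O((\frac{\alpha}{\varepsilon\theta}+\frac1{\varepsilon^2})\log n)$ non-adaptive forward passes. If $J$ is promised to be nonnegative, $O((\frac{\alpha}{\varepsilon\theta}+\frac1\varepsilon)\log n)$ suffice.*

**Algorithm.** Put $p=\min(1,4\alpha)$ and $H=\lceil24(1+2p/\theta)/\varepsilon\rceil$.

1. Put each node in $U$ independently with probability $p$. Write $R_v^U=\sum_{w\in U}I_1(v,w)$.
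2. For all $v$, compute $\hat R_v\in[R_v,(1+\frac\varepsilon4)R_v]$ and $\hat R^U_v\in[R^U_v,2R^U_v]$.
3. For all $v$ and all $w\in U$, compute $\hat I(v,w)$ within $4R_v^U/H$ of $I_1(v,w)$.
4. Accept $(w,v)$ if $\hat I(v,w)-4\hat R^U_v/H\ge(1-\varepsilon)\theta\hat R_v>0$.
5. Define $\hat f$ like $f_t$, with accepted pairs in place of influence. Choose $u$ nodes greedily for $\hat f$.

**Estimators.** We implement steps 2 and 3 so that, for every $U$, all estimates are correct with probability at least $1-1/(10n)$.

Step 2 uses Indyk's estimator [11]. For fixed $z$, take $O(\eta^{-2}\log(1/\delta))$ independent vectors $x$ of independent standard Cauchy entries. The median of the values $|\langle z,x\rangle|$ lies in $(1\pm\eta)\|z\|_1$ with probability at least $1-\delta$.

One pass supplies an inner product for every row of $J$. Summing over output channels and rescaling gives $\hat R_v$. Zeroing $x$ outside $U$ gives $\hat R_v^U$. This takes $O(\varepsilon^{-2}\log n)$ passes. If $J\ge0$, two indicator vectors give both quantities exactly.

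Step 3 uses the median form of the sketch in [12]. Hash $U$ randomly into $H$ buckets, and query the indicator of each bucket in each input channel. The reading for $w$'s bucket estimates $J_{(v,a),(w,c)}$ with expected absolute error at most
$$\frac1H\sum_{w'\in U}|J_{(v,a),(w',c)}|.$$
The error is at most four times this with probability at least $\frac34$. Take medians over $O(\log n)$ repetitions, and sum their absolute values over the channels $a,c$. This takes $O(H\log n)$ passes, which gives the stated totals.

**Correctness and Approximability.** Assume the estimates are correct. Every accepted pair has $I_1(v,w)\ge(1-\varepsilon)\theta R_v>0$. Hence $\hat f\le f_{(1-\varepsilon)\theta}$.

Suppose $w$ $\theta$-influences $v$. Call the pair *retained* if $w\in U$ and $R^U_v\le I_1(v,w)+2pR_v$. This has probability at least $p/2$ by Markov's inequality, and probability 1 if $p=1$. In either case the probability is at least $2\alpha$.

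A retained pair has $R_v^U\le(1+2p/\theta)I_1(v,w)$. It is therefore accepted, because
$$\hat I(v,w)-\frac{4\hat R_v^U}{H}\ \ge\ I_1(v,w)-\frac{12R_v^U}{H}\ \ge\ \Big(1-\frac\varepsilon2\Big)I_1(v,w)\ \ge\ (1-\varepsilon)\theta\hat R_v .$$

Both $f_\theta$ and $\hat f$ are weighted coverage functions on two copies of $V$. Each element covered by an optimal set has a witnessing pair. So the retained pairs of that set cover expected weight at least $2\alpha\,\mathrm{OPT}$. Greedy selection attains ratio $1-1/e$ for coverage under a cardinality constraint [19]. Thus
$$\mathbb E f_{(1-\varepsilon)\theta}(S)\ge0.9\,(1-1/e)\,2\alpha\,\mathrm{OPT}\ge\alpha\,\mathrm{OPT}.$$
This proves Theorem 4.1. ∎

**Corollary 4.2.** *Let $\varepsilon>0$ and $2/(\varepsilon\theta)\le n^{1/400}$. For an $n\times n$ matrix with nonzero rows, we want a list of positions. It must contain every entry with at least a $\theta$ share of its row's $\ell_1$ norm, and no entry with a share below $(1-\varepsilon)\theta$. Succeeding with probability $\frac23$ takes $\Theta((\frac1{\varepsilon\theta}+\frac1{\varepsilon^2})\log n)$ adaptive two-sided products.*

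**Proof.** Steps 2–4 with $p=1$ produce such a list. Conversely, exhaustive optimization over such a list gives a $(\frac12,\varepsilon)$-explainer for the networks used in Theorem 3.1. ∎

**Time Cost.** Suppose $\gamma=0$, a pass takes $O(n+|E|)$ arithmetic operations, and we take $p=1$. Bit testing [13] then avoids scanning all $n^2$ pairs.

If $w$ $\theta$-influences $v$, then for some pair of channels its entry has a $\theta$ share of the mass in those channels. Hash the nodes into $\lceil40/\theta\rceil$ buckets. With probability at least $0.9$, the other mass in $w$'s bucket is below a quarter of the magnitude of this entry. Split the bucket by each bit of the node index. The part with the larger absolute sum reveals that bit of $w$.

With $O(\log n)$ repetitions we obtain $O(\theta^{-1}\log n)$ candidates per node, at the cost of $O(\theta^{-1}\log^2n)$ further passes. Apply steps 3–5 to these candidates only. With probability $1-O(1/n)$, this gives $f_{(1-\varepsilon)\theta}(S)\ge(1-1/e)\mathrm{OPT}$ in $(n+|E|)\,\mathrm{poly}(\frac{\log n}{\varepsilon\theta})$ operations.

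## 5 Exact Thresholds and Backward Passes

Either $d_0n$ forward passes or $d_1n$ backward passes read all of $J$. Little can be saved without slack, or without forward passes. In this section $u=1$, $\theta\ge n^{-1/2}$, and $n$ is sufficiently large.

**Theorem 5.1.** *For $0\le\varepsilon\le n^{-2}$, every $(\frac12,\varepsilon)$-explainer makes at least $n/20$ passes.*

**Proof sketch.** Near a Hadamard matrix, the row norms are linear functions. After a rotation, they are determined by the diagonal of a hidden matrix. The functionals known after $q$ passes have rank at most $q$, so they can isolate at most $2q$ diagonal entries. The full proof is in §A.6.

**Theorem 5.2.** *For $0\le\varepsilon\le\frac14$, every $(\frac12,\varepsilon)$-explainer that uses only backward passes makes $\Omega(n/\log n)$ of them.*

The proof, in §A.7, hides one large entry in eight long, noisy columns.

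## 6 Conclusion

In the stated parameter range, we have determined the number of passes needed to optimize the GVEX score, up to a constant factor in $n$, $\theta$, $\varepsilon$ and $\alpha$ jointly. With an exact threshold, the full Jacobian is essentially necessary. With constant parameters and positive slack, logarithmically many forward passes suffice, and neither adaptivity nor backpropagation improves their order.

The bounds are asymptotic, and we have not optimized the exponent $1/400$. The hard networks grow with $n$. The lower bounds do not cover explainers that read the weights or edit individual edges.

## A Appendix: Proofs

Unmarked norms are Euclidean or Frobenius.

### A.1 Adaptive Gaussian Measurements

Let $Z=B+\sigma\Gamma$, where $B$ is fixed and $\Gamma$ is standard Gaussian. A deterministic procedure observes $\tau_t=\langle E_t,Z\rangle$ for $t=1,\dots,D$. The $E_t$ are orthonormal, and each may depend on earlier answers. Let $\Pi$ project onto their span, and put $\hat Z=\sum_t\tau_tE_t=\Pi Z$. Both are functions of the transcript $\tau$.

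Given the past, $\Gamma$ is still standard Gaussian on the unobserved subspace. So the numbers $\langle E_t,\Gamma\rangle$ are independent standard Gaussians, and $\tau$ has density
$$p(\tau\mid B)=(2\pi\sigma^2)^{-D/2}\exp\big(-\|\Pi(\hat Z-B)\|^2/2\sigma^2\big).\tag{2}$$
The chain rule gives
$$\mathrm{KL}\big(p(\cdot\mid B)\,\|\,p(\cdot\mid B+\Delta)\big)=\mathbb E_B\|\Pi\Delta\|^2/2\sigma^2.\tag{3}$$
Equation (3) also holds if the procedure stops at a time determined by its answers. By Gram–Schmidt, any adaptive sequence of linear measurements can be put in this form.

### A.2 Proof of Lemma 3.3

The claimed inequality is linear in the algorithm's randomness, so we may take the algorithm to be deterministic. Scale so that $\sigma=1$. Put $\rho=m^3$ and $K=m^2$.

Let $S'=S$ if $|S|\le\sqrt m$, and $S'=\emptyset$ otherwise. By Markov's inequality, it suffices to prove $\Pr[j^*\in S']\le\beta+2/\sqrt m$.

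**The transcript.** After orthogonalizing and adding queries, we may assume that there are $q$ rounds. Round $t$ obtains $Zx_t$ and then $Z^\top y_t$. The $x_t$ are orthonormal, and so are the $y_t$. Let $P$ and $Q$ project onto their respective spans.

The first product of round $t$ reveals the directions $ax_t^\top$ with $a\perp y_1,\dots,y_{t-1}$. The second reveals the directions $y_tc^\top$ with $c\perp x_1,\dots,x_t$. These subspaces are mutually orthogonal, and the projection onto their sum is $\Pi A=AP+QA(I-P)$.

Let $b_i$ and $\hat z_i$ denote the rows of $B$ and $\hat Z$. By (2), for a constant $C$,
$$p(\tau\mid B)=C\,e^{-\|F\|^2/2}\prod_{i=1}^N e^{-\|P(\hat z_i-b_i)\|^2/2},\qquad F=Q(\hat Z-B)(I-P).\tag{4}$$

Define
$$p_j^P(z)=\mathbb E_{b\sim\nu_j}e^{-\|P(z-b)\|^2/2},\quad L_j^P=\frac{p_j^P}{p_0^P},\quad \phi_j^P=\min(L_j^P,K),\quad a_j(P)=\mathbb E_{\mu_0}\phi_j^P.$$
The function $L_j^P$ is the likelihood ratio of $Pz$ under $\mu_j$ and $\mu_0$. Hence $a_j(P)\le1$, and
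$$1-a_j(P)=\mu_j(L_j^P>K)-K\mu_0(L_j^P>K).$$
By (1), for every $P$ of rank $q$,
$$\frac1m\sum_j a_j(P)\ge1-\beta.\tag{5}$$

Write $\mathbb E_0$ for expectation in the null experiment, where all $b_i$ are drawn independently from $\nu_0$. The rows $z_i$ of $Z$ are then independent with law $\mu_0$.

**Replacing one row.** Put $\ell_i=\|Qe_i\|$. Replacing $b_i$ by any $b'$ of norm at most $\rho$ changes $F$ by at most $2\rho\ell_i$ in norm. It therefore increases $\|F\|^2/2$ by at most
$$\Delta_i=2\rho\ell_i\|F\|+2\rho^2\ell_i^2.$$
Let $B'$ be the resulting matrix. For all $\tau$ and all $B$ in the null support, (4) gives
$$\mathbb E_{b'\sim\nu_j}\,p(\tau\mid B')\ \ge\ C\,e^{-\|F\|^2/2-\Delta_i}\;p_j^P(\hat z_i)\prod_{i'\ne i}e^{-\|P(\hat z_{i'}-b_{i'})\|^2/2}.$$

The left side does not depend on $b_i$. Average over $b_i$ with the probability measure
$$\frac{e^{-\|P(\hat z_i-b_i)\|^2/2}}{p_0^P(\hat z_i)}\,d\nu_0(b_i),$$
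and then over the other rows with $\nu_0$. It follows that the density of $\tau$, given $(i^*,j^*)=(i,j)$, is at least
$$\mathbb E_{B\sim\nu_0^{\otimes N}}\big[p(\tau\mid B)\,L_j^P(\hat z_i)\,e^{-\Delta_i}\big].$$

We have $L_j^Pe^{-\Delta_i}\ge\phi_j^P-K\Delta_i$ and $P\hat z_i=Pz_i$. Integrating over the transcripts with $j\notin S'$, and averaging over $(i,j)$, gives
$$\Pr[j^*\notin S']\ \ge\ \mathbb E_0\Big[\frac1m\sum_{j\notin S'}\frac1N\sum_i\phi_j^P(z_i)\Big]-K\,\mathbb E_0\Big[\frac1N\sum_i\Delta_i\Big].\tag{6}$$

In the null experiment, $F=Q\Gamma(I-P)$. So $\|F\|^2$ is at most the sum of squares of the noise coordinates newly revealed by the second products of the rounds. There are at most $qm\le m^2$ of these, and they are standard Gaussian. Thus $\mathbb E_0\|F\|\le m$. Also $\sum_i\ell_i^2=q\le m$. The last term of (6) is therefore at most
$$K\big(2\rho m\sqrt{m/N}+2\rho^2m/N\big)\le3m^{-3/2}.\tag{7}$$

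**Uniformity over sketches.** Since $P$ depends on the rows, we need the uniform bound
$$\mathbb E_0\sup_{P,j}\Big(a_j(P)-\frac1N\sum_i\phi_j^P(z_i)\Big)_+\le11m^{-2}.\tag{8}$$

After cancelling $e^{-\|Pz\|^2/2}$, the numerator and denominator of $L_j^P(z)$ are averages of $\exp(\langle z,Pb\rangle-\langle b,Pb\rangle/2)$. Replacing $P$ by $P'$ changes each exponent by at most $(\rho\|z\|+\rho^2/2)\|P-P'\|$. The map $s\mapsto\min(e^s,K)$ is $K$-Lipschitz. Hence
$$|\phi_j^P(z)-\phi_j^{P'}(z)|\le K(2\rho\|z\|+\rho^2)\,\|P-P'\|.$$
Under $\mu_0$ we have $\mathbb E\|z\|\le\rho+\sqrt m$, so this Lipschitz constant has mean at most $5m^8$.

The rank-$q$ projections lie in a ball of radius $\sqrt m$ in $\mathbb R^{m^2}$. They therefore contain an $m^{-10}$-net of size at most $m^{11m^2}$. Passing to the net costs at most $10m^{-2}$ in (8). Each $\phi_j^P$ takes values in $[0,K]$. By Hoeffding's maximal inequality, the expected maximum over the net and over $j$ is at most
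$$K\sqrt{12m^2\ln m/(2N)}\le m^{-2}.$$
This proves (8).

Finally, combine (5)–(8) with $a_j\le1$ and $|S'|\le\sqrt m$:
$$\Pr[j^*\notin S']\ge1-\beta-m^{-1/2}-3m^{-3/2}-11m^{-2}\ge1-\beta-2m^{-1/2}.\qquad∎$$

### A.3 Proof of Lemma 3.4

**Construction.** Put
$$a=2\varepsilon\theta,\quad h=(1-\tfrac32\varepsilon)\theta,\quad k=\frac{1-h}{a},\quad\lambda=1-\frac1k,\quad T=\lceil k\ln(10k)\rceil,\quad\sigma=m^{-2}.$$
Then $2\le1/(4\varepsilon\theta)\le k\le m^{1/8}$, and $\sum_{t\ge T}\lambda^t\le\frac1{10}$.

Let $w_0,w_1,\dots$ be independent and uniform in $[m]$. For a column $j$, set
$$\xi=\sum_{t\ge0}\lambda^te_{w_t},\qquad b=he_j+a\xi+m^{-3/2}\mathbf 1,\qquad z=b+\sigma g.$$
Since $h+ak=1$, we have $\|b\|\le2\le m^3\sigma$. Consider four laws of $z$:

- $\tilde\mu_j$ is its unconditioned law.
- $\mu'_j$ is its law given $w_0=j$.
- $\mu_j$ is its law given that $w_0=j$ and that $w_0,\dots,w_{T-1}$ are distinct.
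- $\mu_0$ is its law for uniform $j$, given that $j,w_0,\dots,w_{T-1}$ are distinct.

The last two define the row family. Each distinctness condition fails with probability at most $(T+1)^2/m\le m^{-1/2}$. So for every event $A$,
$$\mu_j(A)\le\mu_j'(A)+m^{-1/2},\qquad\tilde\mu_j(A)\le m\,\mu_0(A)+m^{-1/2}.\tag{9}$$

**Separation.** With probability at least $1-2me^{-m/2}$, we have $\|g\|_\infty\le\sqrt m$. Every coordinate of $m^{-3/2}\mathbf 1+\sigma g$ then lies in $[0,2m^{-3/2}]\subseteq[0,\varepsilon\theta/10]$. Thus $z\ge0$ and
$$1\le\|z\|_1\le1+2m^{-1/2}\le1+\varepsilon/2.$$

Under both $\mu_0$ and $\mu_j$, every entry other than $z_j$ is at most $1.1a+\varepsilon\theta/10=2.3\varepsilon\theta<(1-\varepsilon)\theta$.

Under $\mu_0$, we have $z_j\le h+a/10+\varepsilon\theta/10=(1-1.2\varepsilon)\theta$, so $z$ is quiet. Under $\mu_j$, we have $z_j\ge h+a=(1+\varepsilon/2)\theta$, so $z$ is $j$-loud.

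**Hiding.** Fix $P$ of rank $q$, and let $Y=P(a\xi+\sigma g)$. Let $\mathsf h$ denote differential entropy on the range of $P$. All entropies below are finite, since each variable is a bounded vector plus an independent nondegenerate Gaussian.

Write $\xi=e_{w_0}+\lambda\xi'$, where $\xi'$ has the law of $\xi$ and is independent of $w_0$. Write $g=\lambda g'+\sqrt{1-\lambda^2}\,g''$ with independent standard Gaussians $g',g''$. Then
$$Y=aPe_{w_0}+\lambda Y'+\sigma\sqrt{1-\lambda^2}\,Pg'',$$
where $Y'$ has the law of $Y$, and $w_0,Y',g''$ are independent. Adding independent noise does not decrease entropy. So
$$\mathsf h(Y\mid w_0)\ge\mathsf h(\lambda Y')=\mathsf h(Y)+q\ln\lambda.$$
The mutual information therefore satisfies
$$\mathsf I(w_0;Y)\le q\ln(1/\lambda)\le2q/k\le8\varepsilon\theta q.\tag{10}$$

Let $\kappa_j$ be the KL divergence of the law of $Pz$ under $\mu'_j$ from its law under $\tilde\mu_j$. For fixed $j$, the vector $Pz$ is a deterministic translate of $Y$. Hence $\frac1m\sum_j\kappa_j=\mathsf I(w_0;Y)$.

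Let $A$ be an event determined by $Pz$, and put $s=\frac14\ln m\ge1$. The variational inequality for KL divergence, applied to $s\mathbf 1_A$, gives
$$s\,\mu'_j(A)\le\kappa_j+\ln\big(1+(e^s-1)\tilde\mu_j(A)\big)\le\kappa_j+m^{1/4}\tilde\mu_j(A).$$
Together with (9), this yields
$$\mu_j(A)\le\frac{4\kappa_j}{\ln m}+2m^{-1/4}+m^{5/4}\mu_0(A).$$
Take $A=\{Pz\in A_j\}$, average over $j$, and apply (10). This gives (1). ∎

### A.4 Proof of Lemma 3.5

**Construction.** Put
$$s_0=(1-\theta)\sqrt{\pi/2}\,/\,m,\qquad \sigma=(1-\varepsilon)s_0,\qquad s=(1+4\varepsilon)s_0.$$
Then $0.4/m\le\sigma\le s\le3/m$. Let $\nu_j$ be the point mass at $\theta e_j$. Let $\nu_0$ be the law of $\theta e_j+\sqrt{s^2-\sigma^2}\,g'$, where $j$ is uniform and $g'$ is standard Gaussian conditioned on $\|g'\|\le m$. All these vectors have norm at most $4\le m^3\sigma$.

The conditioning removes probability at most $\delta=2me^{-m/2}$. Put $\tilde\mu_j=\mathcal N(\theta e_j,s^2I)$. Then $\mu_0$ is within total variation distance $\delta$ of the average of the $\tilde\mu_j$, and $\tilde\mu_j(A)\le m\mu_0(A)+\delta$ for every event $A$.

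**Separation.** The function $\|g\|_1$ is $\sqrt m$-Lipschitz and has mean $m\sqrt{2/\pi}$. Apply Gaussian concentration. Except with probability $2e^{-\varepsilon^2m/(100\pi)}+\delta$, it is within a factor $1\pm\varepsilon/10$ of its mean, and also $\|g\|_\infty\le\sqrt m$. Since $\varepsilon\ge m^{-1/8}$, this probability plus $\delta$ is below $e^{-\sqrt m}$. On the good event, every noise entry has magnitude at most $3m^{-1/2}\le\varepsilon\theta/100$.

For $z=\theta e_j+\sigma g$, we get $\frac12\le\|z\|_1\le1-0.45\varepsilon$ and $z_j\ge(1-\varepsilon/100)\theta$. So $z$ is $j$-loud.

For $z=\theta e_j+sg$, we get $\|z\|_1\ge1+1.8\varepsilon$ and $\|z\|_\infty\le(1+\varepsilon/100)\theta$. Since $(1-\varepsilon)(1+1.8\varepsilon)\ge1+0.35\varepsilon$, this row is quiet.

**Hiding.** Let $\eta=1-\sigma^2/s^2$, so that $\eta\le\min(10\varepsilon,\frac{55}{64})$. Consider the likelihood ratio of $Pz$ under $\mu_j$ and $\tilde\mu_j$. Its second moment under $\tilde\mu_j$ is
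$$(1-\eta^2)^{-q/2}\le e^{q\eta^2}\le m^{1/4}.$$
For an event $A$ determined by $Pz$, Cauchy–Schwarz gives
$$\mu_j(A)\le\sqrt{m^{1/4}\tilde\mu_j(A)}\le m^{-1/4}+m^{1/2}\tilde\mu_j(A)\le2m^{-1/4}+m^{3/2}\mu_0(A).\qquad∎$$

### A.5 Proof of Theorem 3.1

Put $m=\lfloor n^{1/40}\rfloor$. For large $n$ we have $1/(\alpha\varepsilon\theta)\le m^{1/8}$. Let the explainer make at most $q$ passes. If $q>m$, the claimed bounds hold, so assume $q\le m$.

Split $V$ into $u$ blocks of at least $\lfloor\sqrt n\rfloor$ nodes. In each block, call $m$ nodes *sources* and the rest *targets*. Each block has at least $m^{16}$ targets.

Fix a separated $(q,\beta)$-hidden family and define $W$ as follows. In each block, the submatrix with target rows and source columns is an independent planted matrix. The other entries of target rows are zero. Source rows consist of $n$ ones, so they are quiet. Apply Lemma 3.2.

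With probability at least $1-ne^{-\sqrt m}\ge\frac12$, every planted row is loud and every other row is quiet. On this event, at either threshold, exactly one source $j_c^*$ in each block $c$ has any influence, and it influences exactly one target. The explainer's guarantee therefore gives
$$\frac{\alpha u}{2}\le\sum_c\Pr[j_c^*\in S].$$

Fix a block $c$, and regard the other blocks as the algorithm's own randomness. Each pass is then simulated by one product with the planted matrix of $c$ or its transpose. Let $S_c$ be the set of sources of block $c$ that lie in $S$. Lemma 3.3 and $\sum_c|S_c|\le u$ give
$$\frac\alpha2\le\beta+\frac3{\sqrt m}.\tag{11}$$

For large $m$ we have $2m^{-1/4}+3m^{-1/2}\le\alpha/4$. With the family of Lemma 3.4, inequality (11) yields
$$q\ge\frac{\alpha\ln m}{128\,\varepsilon\theta}.$$
For that family the good event can include $W\ge0$. We used the guarantee only on the good event, so this bound holds under the nonnegativity promise.

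With the family of Lemma 3.5, inequality (11) is impossible when $q\le(\ln m)/(400\varepsilon^2)$. So $q$ exceeds this quantity as well. The larger of the two bounds is at least half their sum. ∎

### A.6 Proof of Theorem 5.1

**Construction.** Let $N$ be the power of two with $n/4<N\le n/2$, and let $\Phi$ be an $N\times N$ Hadamard matrix. Put $\delta=1/(100N)$, $s=N^{-2}$ and $\rho=1/(4\sqrt{\ln N})$.

In the null experiment, a matrix $C$ has independent centered Gaussian entries. Their standard deviation is $s$ on the diagonal and 1 elsewhere. In experiment $i$, we also subtract $\delta$ from $C_{ii}$.

Choose disjoint sets of $N$ targets and $N$ sources. Let the target–source submatrix of $W$ be
$$Z=\Phi+\rho\,C\Phi/\sqrt N.$$
Put $D=\rho\delta\sqrt N$, and give every target the self-weight $h=\frac{\theta}{1-\theta}(N-D/2)$. The other entries of target rows are zero. All remaining rows consist of ones. Apply Lemma 3.2.

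Each entry of $C\Phi/\sqrt N$ is Gaussian, with variance at most 1 and mean at most $\delta$ in absolute value. So with probability $1-o(1)$, all entries of $Z-\Phi$ lie in $(-1,1)$ and all diagonal noise terms lie in $[-\delta/4,\delta/4]$. On this event $Z$ has the signs of $\Phi$, and every row $a$ satisfies
$$\|Z_a\|_1=\langle Z_a,\Phi_a\rangle=N+\rho\sqrt N\,C_{aa}.$$

In experiment $i$ we get $\|Z_i\|_1\le N-3D/4$, so target $i$ $\theta$-influences itself. For $a\ne i$ we get $\|Z_a\|_1\ge N-D/4$. The self-weight of $a$ then has share at most
$$\frac{\theta}{1+D/(8N)}<(1-\varepsilon)\theta,$$
because $D/N=\Theta(n^{-3/2}/\sqrt{\ln n})$ and $\varepsilon\le n^{-2}$. All other shares are $O(1/n)$. The explainer must therefore output $\{i\}$ with probability at least $\frac12-o(1)$.

**Few indices are exposed.** Fix the explainer's randomness. Each pass is simulated by one product $Cx$ or $C^\top y$. After at most $q$ passes, the known functionals are $\langle A,C\rangle$ with $A$ in the space
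$$\mathcal T=\Big\{\sum_t a_tx_t^\top+\sum_t y_tc_t^\top\Big\}.$$
The sums run over the forward and backward queries respectively, and the vectors $a_t,c_t$ are arbitrary. Every matrix in $\mathcal T$ has rank at most $q$.

Let $\mathrm{off}(A)$ be the off-diagonal part of $A$. Call $i$ *exposed* if some $A^{(i)}\in\mathcal T$ has $A^{(i)}_{ii}=1$ and $\|\mathrm{off}(A^{(i)})\|<1/N$. We claim that at most $2q$ indices are exposed.

Sum the witnesses $A^{(i)}$ with independent random signs to obtain $A\in\mathcal T$. Each exposed $i$ has $|A_{ii}|\ge1$ with probability at least $\frac12$. So for some choice of signs, this holds for at least half of the exposed indices. Since $\|\mathrm{off}(A)\|<1$, the principal submatrix on those indices is nonsingular. Its size is at most $q$, which proves the claim.

**Unexposed indices stay hidden.** Fix $i$, and halt the algorithm just before any pass that would expose $i$. Divide the diagonal of $C$ by $s$, so that its noise becomes standard Gaussian. A functional $A$ becomes $\mathrm{off}(A)+s\,\mathrm{diag}(A)$, and the shift becomes $-(\delta/s)e_ie_i^\top$. The projection of this shift onto the observed space has norm
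$$\sup_{0\ne A\in\mathcal T}\frac{\delta|A_{ii}|}{\|\mathrm{off}(A)+s\,\mathrm{diag}(A)\|}\le\delta N=\frac1{100}.$$

By (3) and Pinsker's inequality, the halted transcripts in experiment $i$ and in the null experiment are within total variation distance $1/200$. Therefore
$$\Pr\nolimits_i[S=\{i\}]\le\Pr\nolimits_0\big[i\text{ is exposed or }S=\{i\}\big]+\tfrac1{200}.$$
Averaging over $i$ and over the explainer's randomness gives
$$\tfrac12-o(1)\le\frac{2q+1}{N}+\tfrac1{200}.$$
Hence $q\ge N/5\ge n/20$. ∎

### A.7 Proof of Theorem 5.2

Take eight sources and $N=n-8$ targets. Every row of $W$ has weight $1/N$ in every target column. Source rows are zero in source columns. The $N\times8$ target–source submatrix $Z$ has independent $\mathcal N(0,s^2)$ entries, where $s=\theta/(64\sqrt{\ln n})$. In experiment $(i,j)$, we add $4\theta$ to $Z_{ij}$. Apply Lemma 3.2.

With probability $1-o(1)$, all noise entries have magnitude at most $\theta/16$. The planted entry then has share at least
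$$\frac{\frac{63}{16}\theta}{1+4.5\theta}\ge\theta.$$
Every other share is at most $\max(\theta/16,1/N)<(1-\varepsilon)\theta$. So the explainer must output source $j$ with probability at least $\frac12-o(1)$.

Fix its randomness. Its $q$ backward passes reveal $QZ$ for an adaptively chosen projection $Q$ of rank at most $q$. By (3), the KL divergence of the null transcript from the transcript of experiment $(i,j)$ is $8\theta^2s^{-2}\,\mathbb E_0\|Qe_i\|^2$. Its average over $(i,j)$ is at most $2^{15}q\ln n/N$.

In the null experiment, the output equals a uniformly chosen source with probability at most $\frac18$. Pinsker's and Jensen's inequalities, averaged over the explainer's randomness, give
$$\tfrac12-o(1)\le\tfrac18+\sqrt{2^{14}\,q\ln n/N}.$$
Hence $q=\Omega(n/\log n)$. ∎
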